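# WHAT EIGENVALUES DO AND DO NOT SAY ABOUT TRANSFORMER OVERSMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one residual attention layer is repeated, the eigenvalues of its attention and weight matrices decide whether it oversmooths. Real models, however, have different weights in each layer. We ask: if the attention and every weight eigenvalue are prescribed, which filters can be built by choosing the weight eigenvectors? For symmetric weights, and attention that is either fixed or causal, we give an answer that is sharp up to a constant independent of depth. The response at each frequency is a matrix with a known determinant and with singular values obeying Horn's inequalities. We prove that, under nondegeneracy and ordering assumptions, any matrices meeting these conditions with constant slack are realized exactly, at all frequencies at once. Consequently the same eigenvalues can give low-pass, high-pass and band-pass filters, and outputs of any nonzero rank. We also construct causal softmax Transformers that oversmooth although all their weights are negative definite.

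## 1 INTRODUCTION

Deep stacks of attention layers can make all tokens alike (Dong et al., 2021; Wang et al., 2022). Dovonon et al. (2024) showed that a residual connection can prevent this. For a repeated layer, weight eigenvalues in $[-1,0)$ sharpen and positive ones smooth. They therefore write the weights of layer $\ell$ as $\mathbf V_\ell\Lambda_\ell\mathbf V_\ell^\top$, constrain the sign of $\Lambda_\ell$, and learn the orthogonal matrix $\mathbf V_\ell$ freely.

How much can these free eigenvectors do? They change no eigenvalue of any layer. Each $\mathbf V_\ell$ also acts in the same way on every frequency, so one might expect the responses at different frequencies to be tied together. We show that at large depth they are essentially independent. Our contributions are:

- We determine, up to a depth-independent constant, the frequency responses compatible with a prescribed sequence of weight spectra (Theorem 1).
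- We give a condition under which eigenvectors alone carry almost any input to almost any output, up to scale (Theorem 2).
- We find which frequencies can dominate. The criterion compares a maximum with a geometric mean, where the criterion for a repeated layer compares two maxima (Theorem 3).
- We transfer this to causal softmax attention that is recomputed from the features (Theorem 4).

## 2 BACKGROUND

**The Transformer Update.** For $n\ge2$ tokens $\mathbf X_0\in\mathbb R^{n\times d}$, we study the update of Dovonon et al. with layer-dependent weights $\mathbf H_\ell=\mathbf W_{\mathsf{proj},\ell}^\top\mathbf W_{V,\ell}^\top$:

$$\mathbf X_\ell=\mathbf X_{\ell-1}+\mathbf A_\ell\mathbf X_{\ell-1}\mathbf H_\ell^\top,\qquad \mathbf H_\ell=\mathbf V_\ell\Lambda_\ell\mathbf V_\ell^{-1}.\tag{1}$$

The row-stochastic matrices $\mathbf A_\ell$ and the real diagonal matrices $\Lambda_\ell$ are prescribed. A *stack* is a choice of $\mathbf V_\ell\in SO(d)$ for every layer. A *non-symmetric stack* allows any real invertible $\mathbf V_\ell$. On vectorized features, $L$ layers act as

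$$\mathbf T_L=(\mathbf I+\mathbf H_L\otimes\mathbf A_L)\cdots(\mathbf I+\mathbf H_1\otimes\mathbf A_1).$$

**Oversmoothing via Low-Pass Filtering.** Following Wang et al. (2022), put $\mathrm{LFC}[\mathbf X]=\frac1n\mathbf 1\mathbf 1^\top\mathbf X$ and $\mathrm{HFC}[\mathbf X]=\mathbf X-\mathrm{LFC}[\mathbf X]$. Exceptional inputs can miss the dominating mode, so we apply their definition to a typical input.

**Definition 1.** *An infinite stack is low-pass if, for standard Gaussian $\mathbf X_0$, the ratio $\|\mathrm{HFC}[\mathbf X_L]\|/\|\mathrm{LFC}[\mathbf X_L]\|$ tends to $0$ in probability.*

## 3 DO EIGENVALUES DETERMINE THE FILTER?

We first describe the possible responses, and then deduce what happens to features and to filtering. Proofs of the numbered results are in the Appendix.

### PRELIMINARIES

**Assumption 1.** *The attention is of one of two kinds.*

- ***Fixed.*** *$\mathbf A_\ell=\mathbf A$ is diagonalizable and $1$ is a simple eigenvalue. Let $a_1=1,a_2,\dots,a_r$ be its distinct eigenvalues with nonnegative imaginary part, and put $a_{\ell,i}=a_i$.*
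- ***Causal.*** *Each $\mathbf A_\ell$ is lower triangular. Put $r=n$ and $a_{\ell,i}=(\mathbf A_\ell)_{ii}$.*

Causal attention matrices may differ between layers and need not commute. In the fixed case we allow non-real eigenvalues, which positive stochastic matrices can have.

We call the indices $i=1,\dots,r$ *frequencies*. Let $\mathbb F_i=\mathbb R$ if $a_{\ell,i}$ is real and $\mathbb F_i=\mathbb C$ otherwise. The *response* at frequency $i$ is

$$\Pi_i=(\mathbf I+a_{L,i}\mathbf H_L)\cdots(\mathbf I+a_{1,i}\mathbf H_1)\in\mathbb F_i^{d\times d}.$$

In a suitable basis, $\mathbf T_L$ is block diagonal (fixed case) or block triangular (causal case). Its diagonal blocks are the $\Pi_i$ and their conjugates.

**Assumption 2.** *The tuples $(\Lambda_\ell,a_{\ell,1},\dots,a_{\ell,r})$ lie in a compact set $\Theta$ on which $\Lambda$ has at least three distinct eigenvalues, the $a_i$ are distinct and nonzero, and each $\mathbf I+a_i\Lambda$ is invertible. In the fixed case the $a_i$ are constant on $\Theta$.*

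**Assumption 3.** *For each $i$, a single permutation sorts the moduli of the diagonal entries of $\mathbf I+a_{\ell,i}\Lambda_\ell$ for all $\ell$.*

For $d\ge3$, Assumption 2 holds whenever finitely many generic layers are repeated. Assumption 3 is automatic if $\mathbf A_\ell$ and $\Lambda_\ell$ are constant. It also holds if all $\|\Lambda_\ell\|<1$ and the attention is causal, or fixed with real spectrum: list each $\Lambda_\ell$ in increasing order. These assumptions are in force throughout this section.

### THE RESPONSES

Let $\omega_k(\mathbf M)$ be the logarithm of the product of the $k$ largest singular values of $\mathbf M$. The prescribed eigenvalues determine

$$\delta_i=\prod_{\ell=1}^L\det(\mathbf I+a_{\ell,i}\Lambda_\ell),\qquad b_{i,k}=\sum_{\ell=1}^L\omega_k(\mathbf I+a_{\ell,i}\Lambda_\ell).$$

**Theorem 1.** *There is a constant $C$, depending only on $\Theta$, such that the following hold at every depth $L$.*

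*(1) Every stack satisfies $\det\Pi_i=\delta_i$ and $\omega_k(\Pi_i)\le b_{i,k}$.*

*(2) Let $\mathbf F_i\in\mathbb F_i^{d\times d}$ be any matrices with*

$$\det\mathbf F_i=\delta_i,\qquad\omega_k(\mathbf F_i)\le b_{i,k}-C\qquad(1\le i\le r,\ 1\le k<d).\tag{2}$$

*Then a single stack has $\Pi_i=\mathbf F_i$ for all $i$.*

*(3) If $L\ge C$, the conditions $\det\mathbf F_i=\delta_i$ alone imply that a non-symmetric stack has $\Pi_i=\mathbf F_i$ for all $i$.*

Part (1) is classical (Horn, 1950). The point of (2) is that none of its conditions involves two frequencies.

Some slack is necessary. Suppose $\Lambda$ is constant, with entries in $(-1,0)$ and a simple largest entry. Then $\omega_1(\Pi_1)=b_{1,1}$ forces all layers, and hence all $\Pi_i$, to share an eigenvector.

Two distinct eigenvalues would not suffice in Assumption 2. If $\Lambda$ has only the entries $\pm\lambda$ and $a_j=-a_i$, then $\Pi_i^\top\Pi_j$ is always scalar.

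### THE FEATURES

A repeated layer with a single dominating eigenvalue drives the normalized features to rank one. Changing only its eigenvectors can instead produce almost any output.

**Theorem 2.** *Let $\mathbf A$ be fixed with $n$ distinct eigenvalues, and let $\Lambda_\ell=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ for all $\ell$. Suppose some $\rho$ satisfies*

$$\min_j|1+a_i\lambda_j|<\rho<\max_j|1+a_i\lambda_j|\qquad\text{for all }i.$$

*Let $\mathbf X_0,\mathbf Y\in\mathbb R^{n\times d}$ be such that no left eigenvector of $\mathbf A$ annihilates either of them. Then for every large $L$, some stack has $\mathbf X_L=\rho^L\mathbf Y$.*

For example, suppose $\mathbf A$ has spectrum in $[a,1]$ with $a>0$, and the extreme entries of $\Lambda$ are $-1<-\beta<-\alpha<0$. Then $\rho$ exists whenever $\alpha<a\beta$. If $\mathbf A$ has real spectrum, $\|\Lambda\|<1$, and $\Lambda$ has entries of both signs, we can take $\rho=1$.

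### FILTERING

Now let $(\mathbf A_\ell,\Lambda_\ell)$ have period $p$. Define the mean gain and the peak gain of frequency $i$ by

$$\gamma_i=\prod_{\ell=1}^p|\det(\mathbf I+a_{\ell,i}\Lambda_\ell)|^{1/(pd)},\qquad m_i=\prod_{\ell=1}^p\|\mathbf I+a_{\ell,i}\Lambda_\ell\|_2^{1/p}.$$

The quadratic $\lambda\mapsto|1+a\lambda|^2$ takes no value three times when $a\neq0$, so $\gamma_i<m_i$. In a periodic stack, a frequency *dominates* if its response over one period has the largest spectral radius.

**Theorem 3.** *(1) If $m_i<\gamma_1$ for all $i\ge2$, every stack is low-pass. If $m_i>\gamma_1$ for some $i\ge2$, some stack is not.*

*(2) A low-pass stack exists if and only if $\gamma_i<m_1$ for all $i\ge2$.*

*(3) Every nonempty subset of $\{i:m_i>\max_j\gamma_j\}$ is exactly the set of dominating frequencies of some periodic stack.*

For a repeated layer the dominating frequencies maximize $m_i$, and by convexity these are extreme eigenvalues of $\mathbf A$. Part (3) allows band-pass filters with any eligible pass band.

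## 4 WHAT THE REPARAMETERIZATION GUARANTEES

The sign constraint was first proposed as a guarantee against oversmoothing. A later revision of Dovonon et al. (2024) claims only that it influences smoothing. We can now say when it is a guarantee.

**Corollary 1.** *Let $d\ge3$, and let $\mathbf A$ be fixed, invertible and as in Assumption 1.*

*(1) There is a low-pass stack with all weight eigenvalues in $(-1,0)$ if and only if every eigenvalue of $\mathbf A$ has positive real part.*

*(2) There is always a stack with positive definite weights that is not low-pass.*

*(3) For any constant $\Lambda$ satisfying Assumption 2, any chosen frequency is the only dominating one in some periodic non-symmetric stack.*

## 5 RESULTS FOR CONCRETE MODELS

**Rotating a sharpening layer can make it smooth.** The effect can be checked by hand in width two. Let $\mathbf A$ have rows $(\frac34,\frac14)$ and $(\frac14,\frac34)$, so its eigenvalues are $1$ and $\frac12$. Let $\Lambda=\mathrm{diag}(-0.1,-0.9)$. With shared eigenvectors the two gains per layer are $0.9$ and $0.95$, so the high frequency dominates.

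Now let $\mathbf V_\ell=\mathbf R^\ell$, where $\mathbf R$ is a rotation with cosine $0.96$. The response at eigenvalue $a$ is $\mathbf R^L((\mathbf I+a\Lambda)\mathbf R^{-1})^L$. The repeated factor has characteristic polynomial $x^2-0.96x+0.09$ for $a=1$, and $x^2-1.44x+0.5225$ for $a=\frac12$. The gains are now about $0.855$ and $0.723$, so the stack is low-pass.

**The effect persists with softmax attention.** Let $\mathbf A_\ell$ be the causally masked softmax of $\mathbf X_{\ell-1}\mathbf W_{Q,\ell}\mathbf W_{K,\ell}^\top\mathbf X_{\ell-1}^\top$. Let $\mathbf v_i\in\mathbb R^n$ have entries $\binom{j-1}{i-1}$ for $j=1,\dots,n$.

**Theorem 4.** *Let $\lambda_1,\dots,\lambda_d\in(-1,0)$ take at least three distinct values, and let $i\le n$ satisfy*

$$\max_j(1+\lambda_j/i)>\prod_j(1+\lambda_j/n)^{1/d}.\tag{3}$$

*There are periodic symmetric weights $\mathbf H_\ell$, each with these eigenvalues, and a hyperplane in $\mathbb R^{n\times d}$ with the following property. Fix any bounded sequence of query and key weights and any $\mathbf X$ off the hyperplane. For all small $\varepsilon>0$, starting from $\mathbf X_0=\varepsilon\mathbf X$, the distance from $\mathbf X_L/\|\mathbf X_L\|$ to $\{\mathbf v_i\mathbf y^\top:\mathbf y\in\mathbb R^d\}$ tends to $0$.*

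Since $\mathbf v_1=\mathbf 1$, the case $i=1$ is oversmoothing. For $i=2$ the tokens form a linear ramp, and for $i=n$ only the last token survives. With eigenvalues $(-0.01,-0.5,-0.9)$ and $n=32$, condition (3) holds for every $i$, so all 32 outcomes occur with the same spectrum.

## 6 RELATED WORK

Dong et al. (2021) and Wang et al. (2022) developed the theory of rank collapse and low-pass filtering in attention. Di Giovanni et al. (2023) linked the signs of weight eigenvalues to smoothing and sharpening in graph convolutions, and Dovonon et al. (2024) did so for a repeated Transformer layer. Wu et al. (2024) and Súkeník et al. (2026) construct value matrices that prevent collapse in the presence of normalization. These constructions do not prescribe the weight spectra.

The closest mathematical work concerns a single matrix product. Ballantine (1968) factored every real matrix of positive determinant into five positive definite matrices, and Abdelgalil & Georgiou (2025) gave a constructive treatment. Sabbagh & Georgiou (2026) describe by majorization the covariances reachable in continuous time when only the eigenvectors of a symmetric gain may vary. Theorem 1 treats discrete layers and changing spectra. It prescribes whole matrices, and does so for $r$ products that share the same eigenvectors. Its constant slack parallels the comparison of word metrics with norm-like metrics by Abels & Margulis (2004).

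Steering several systems with one control through Lie brackets is the idea of ensemble control (Li & Khaneja, 2006). The rank argument in Lemma 2 is standard in geometric control (Jakubczyk & Sontag, 1990). The induction in Lemma 4 is borrowed from proofs of the Schur–Horn theorem.

## 7 DISCUSSION

In the setting studied here, weight eigenvalues fix a determinant and bound the singular values at each frequency. Within these limits the eigenvectors choose the filter. Layerwise eigenvalue statistics may still predict what training tends to produce, but they certify smoothing or sharpening only as far as Theorem 3 allows.

**Limitations and Future Work.** The constant $C$ comes from compactness. It depends on $n$, $d$ and the gaps between eigenvalues, and we do not claim that it is small at practical depths. In Theorems 1–3 the eigenvectors are chosen with knowledge of the attention. Theorem 4 removes this, but only for small inputs. Theorem 3(1) leaves the equality case open. We do not treat several heads, normalization, feed-forward layers or layer-dependent unmasked attention.

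## APPENDIX

## A PROOFS

We first show that a bounded number of consecutive layers can perform any bounded operation, separately at each frequency (Lemma 3). We then use a bounded number of such operations to redirect the growth produced by the other layers.

**Normalization.** Let $G=\prod_iSL_d(\mathbb F_i)$, a connected real Lie group. Let $\widehat G\supseteq G$ be the group in which the real factors may have determinant $\pm1$. Operations on tuples, including determinants, are coordinatewise.

For a point of $\Theta$, divide $\mathbf I+a_i\Lambda$ by $|\det|^{1/d}$ if $\mathbb F_i=\mathbb R$, and by any $d$-th root of its determinant otherwise. This gives a tuple $D\in\widehat G$ of diagonal matrices. Let $\Omega$ be the compact set of all such tuples, together with those obtained by permuting the diagonal entries in the same way in every coordinate.

For a diagonal tuple $D$, put

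$$\mathcal O(D)=\{VDV^\top:V\in SO(d)\},$$

with the same $V$ in every coordinate. Permuting the diagonal entries as above does not change $\mathcal O(D)$. We say that layers $D_1,\dots,D_L$ *realize* the elements of $\mathcal O(D_L)\cdots\mathcal O(D_1)$. These are exactly the normalized responses of stacks.

**Lemma 1.** *For $D\in\Omega$, the elements $c^{-1}Ec-E$, with $c\in\mathcal O(D)$ and $E\in\mathfrak{so}(d)$, generate the real Lie algebra of $G$.*

*Proof.* The Lie algebra of $G$ is $\mathcal R\otimes_{\mathbb R}\mathfrak{sl}_d(\mathbb R)$, where $\mathcal R=\prod_i\mathbb F_i$. The generated subalgebra $\mathfrak h$ is invariant under conjugation by $SO(d)$. Let $\mathfrak p$ be the space of traceless real symmetric matrices, an irreducible representation of $SO(d)$. Consider the real subspace

$$\mathcal S=\{f\in\mathcal R:f\mathfrak p\subseteq\mathfrak h\}.$$

Write $a=(a_i)_i$, $u_p=1+a\lambda_p$ and $w_p=a/u_p$. These are units of $\mathcal R$. With $E_{pq}$ the matrix units, take $c=D$ and $E=E_{pq}-E_{qp}$ to get

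$$(u_q/u_p-1)E_{pq}-(u_p/u_q-1)E_{qp}\in\mathfrak h.$$

Add the conjugate of this element by the rotation that swaps coordinates $p,q$ and negates a third coordinate. The sum is

$$(u_q/u_p-u_p/u_q)(E_{pq}+E_{qp})=(\lambda_q-\lambda_p)(w_p+w_q)(E_{pq}+E_{qp}).$$

By irreducibility, $w_p+w_q\in\mathcal S$ whenever $\lambda_p\ne\lambda_q$. Label the eigenvalues so that $\lambda_1,\lambda_2,\lambda_3$ are distinct. The three pairwise sums give $w_1,w_2,w_3\in\mathcal S$. Hence also

$$w_1w_2=\frac{w_1-w_2}{\lambda_2-\lambda_1}\in\mathcal S.$$

Since $[\mathfrak p,\mathfrak p]=\mathfrak{so}(d)$ and $[\mathfrak{so}(d),\mathfrak p]=\mathfrak p$, the space $\mathcal S$ is closed under triple products. In particular it is closed under multiplication by $w_1^2$, so it contains $w_2w_1^k$ for every $k\ge0$.

The map $a\mapsto a/(1+a\lambda_1)$ is injective and commutes with complex conjugation. By Lagrange interpolation, the powers of $w_1$ therefore span $\mathcal R$ over $\mathbb R$. Thus $\mathcal S=\mathcal R$. One more bracket gives $\mathcal R\otimes\mathfrak{so}(d)\subseteq\mathfrak h$. $\square$

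**Lemma 2.** *For $D\in\Omega$ and compact $K\subseteq G$, there are $M$ and $\varepsilon>0$ such that*

$$K\subseteq\mathcal O(D_M')^{-1}\mathcal O(D_M)\cdots\mathcal O(D_1')^{-1}\mathcal O(D_1)$$

*for all diagonal $D_j,D_j'\in\widehat G$ within distance $\varepsilon$ of $D$.*

*Proof.* First take every $D_j$ and $D_j'$ equal to $D$. Let $\mu_M:SO(d)^{2M}\to G$ be the product map. Its maximal rank is nondecreasing in $M$, so the maximal ranks of $\mu_{M_0}$ and $\mu_{M_0+1}$ agree for some $M_0$. The image under $\mu_{M_0}$ of a small neighborhood of a point of maximal rank is a submanifold $\mathcal N$ of that dimension.

For $x\in\mathcal N$ and $c\in\mathcal O(D)$, append the factor $c^{-1}e^{tE}ce^{-tE}$ and differentiate at $t=0$. The image of the differential of $\mu_{M_0+1}$ at this point contains both $T_x\mathcal N$ and $(c^{-1}Ec-E)x$. As the rank cannot increase, the latter vector lies in $T_x\mathcal N$.

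These right-invariant vector fields are thus tangent to $\mathcal N$, and so are their brackets. By Lemma 1, $\mathcal N$ is open. Hence $\mu_{M_0}$ is a submersion at some point, with value $x_0$ say.

The set $\mathcal B=\mathcal O(D)^{-1}\mathcal O(D)$ contains the identity and is closed under inversion. So $\bigcup_j\mathcal B^j$ is a subgroup with nonempty interior, and it equals $G$ by connectedness. Writing $x=(xx_0^{-1})x_0$ shows that every $x\in G$ is the value of some $\mu_M$ at a point where $\mu_M$ is a submersion.

The sets of such values are open and increase with $M$, so one of them contains $K$. The implicit function theorem, with $D_j,D_j'$ as parameters, and the compactness of $K$ now give $\varepsilon$. We take $\varepsilon$ small enough that all $D_j,D_j'$ have the same determinant as $D$. $\square$

Lemma 2 uses inverses and nearly repeated factors, neither of which a prescribed sequence of layers supplies directly. We obtain them from the following theorem of Bárány & Grinberg (1981). *If $Z_1,Z_2,\dots$ are subsets of the unit ball of an $m$-dimensional normed space, each with $0$ in its convex hull, then one can choose $z_\ell\in Z_\ell$ so that all partial sums have norm at most $2m$.*

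**Lemma 3.** *For compact $K\subseteq\widehat G$ there is $N$ such that any layers $D_1,\dots,D_L\in\Omega$ with $L\ge N$ realize every $g\in K$ with $\det g=\det(D_L\cdots D_1)$.*

*Proof.* The logarithms of the moduli of the diagonal entries of $D_\ell$ form a bounded vector in $\mathbb R^{rd}$. Its average over simultaneous permutations is zero. By the theorem just quoted, we can permute the entries of each $D_\ell$ so that all products of consecutive layers lie in a compact set $\mathcal T\subseteq\widehat G$ of diagonal tuples. This set contains the identity and depends only on $\Omega$. Write $t_\ell=D_\ell\cdots D_1$.

Apply Lemma 2 to $K'=G\cap\mathcal T^{-1}K\mathcal T^{-1}$ at each $D\in\Omega$, obtaining $M(D)$ and $\varepsilon(D)$. Cover $\Omega$ by finitely many balls with centers $D$ and radii $\varepsilon(D)/2$. Let $M$ be the largest $M(D)$ among these centers.

Fix $\eta>0$. If $L$ is large in terms of $\Omega,M,\eta$, the pigeonhole principle gives indices $\ell_0<\dots<\ell_M$ for which the pairs $(t_{\ell_j-1},D_{\ell_j})$ are within $\eta$ of one another. The product of the layers strictly between $\ell_j$ and $\ell_{j+1}$ is the inverse of

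$$D_j'=D_{\ell_j}\,t_{\ell_j-1}\,t_{\ell_{j+1}-1}^{-1}.$$

Giving these layers a common eigenbasis realizes any element of $\mathcal O(D'_j)^{-1}$.

For $\eta$ small in terms of $\mathcal T$ and the cover, all $D_{\ell_j}$ and $D_j'$ lie within $\varepsilon(D)$ of one center $D$. By Lemma 2, layers $\ell_0,\dots,\ell_{M(D)}-1$ realize all of $K'$. Their product has determinant one.

Leave the earlier and later layers diagonal, with products $t,t'\in\mathcal T$. Then $t'^{-1}gt^{-1}\in K'$, and we realize this element with the middle layers. $\square$

Write $s\prec b$ if $s,b\in\mathbb R^d$ have equal sums and, for each $k$, the $k$ largest entries of $s$ sum to at most the $k$ largest entries of $b$.

**Lemma 4.** *Let $z_1,\dots,z_J\in[-B,B]^d$ and $s\prec\sum_\ell z_\ell$. There is a sequence of permutations $\pi_\ell$, changing at most $d-1$ times, with $\|\sum_\ell\pi_\ell z_\ell-s\|_\infty\le2dB$.*

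*Proof.* We prove by induction on $d$ that if $z:[0,J]\to\mathbb R^d$ is a step function and $s\prec b=\int z$, then some permutation-valued $\pi(t)$ with at most $d-1$ jumps has $\int\pi z=s$. Rounding the jumps to integers then gives the lemma.

The case $d=1$ is trivial. Otherwise sort $s$ and $b$ decreasingly, and choose $j$ with $b_j\ge s_1\ge b_{j+1}$. Swap coordinates $j$ and $j+1$ of $z$ after time $t$. By continuity, some $t$ makes the integral of coordinate $j$ equal to $s_1$. The other integrals, in decreasing order, are

$$b'=(b_1,\dots,b_{j-1},\ b_j+b_{j+1}-s_1,\ b_{j+2},\dots,b_d).$$

For $k<j$, the first $k$ entries of $b'$ sum to at least $ks_1\ge s_2+\dots+s_{k+1}$. For $k\ge j$, they sum to $b_1+\dots+b_{k+1}-s_1\ge s_2+\dots+s_{k+1}$. So $(s_2,\dots,s_d)\prec b'$, and induction applies to the remaining coordinates. $\square$

**Proof of Theorem 1.** (1) Determinants multiply, and $e^{\omega_k(\mathbf M)}$ is the operator norm of the $k$-th exterior power of $\mathbf M$.

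(2) Let $D_\ell\in\Omega$ be the normalized layers. Divide each $\mathbf F_i$ by the product of its normalizing scalars to obtain $g\in\widehat G$ with $\det g=\det(D_L\cdots D_1)$. Let $z_{\ell,i}\in\mathbb R^d$ list the log-moduli of the diagonal entries of coordinate $i$ of $D_\ell$. Choose $B>0$, depending only on $\Omega$, with $\|z_{\ell,i}\|_\infty\le B$. Take singular value decompositions

$$g_i=U_i\,\mathrm{diag}(e^{s_i})\,W_i,\qquad\det W_i=1.$$

Let $N$ be given by Lemma 3 for the set of unitary tuples in $\widehat G$. Put $B'=(r+2)dNB$. Let $N'$ be given by Lemma 3 for the set $K'$ of tuples in $\widehat G$ with all singular values in $[e^{-B'},e^{B'}]$. Take $C\ge dB(N+N')$.

By Assumption 3, condition (2) says that for $1\le k<d$, the $k$ largest entries of $\sum_{\ell\le L}z_{\ell,i}$ sum to at least $C$ more than the $k$ largest entries of $s_i$. Both vectors sum to zero. Taking $k=1$ gives $LB\ge C$, so $L\ge N+N'$.

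Choose a positive multiple $J$ of $N$ with $N'\le L-J<N+N'$. Removing the last $L-J$ layers changes each of the sums above by at most $C$. Therefore

$$s_i\prec\sum_{\ell\le J}z_{\ell,i}.$$

Group the first $J$ layers into blocks of length $N$, and apply Lemma 4 to the block sums, separately for each $i$. Cut wherever any of the $r$ permutations changes. This gives $Q\le rd$ intervals of whole blocks. On interval $q$, represent the $r$ permutations by a tuple $P_q$ of signed permutation matrices of determinant one. Put $P_0=W$.

Use the first block of interval $q$ to realize the unitary tuple $S_qP_q^{-1}P_{q-1}$. Here $S_q$ is a tuple of diagonal sign matrices that supplies the determinant required by Lemma 3. Leave the other layers of the interval diagonal, and call their product $Z_q$. The first $J$ layers then realize

$$h=P_Q^{-1}\,\Delta\,W,\qquad\Delta=\prod_qP_qZ_qS_qP_q^{-1}.$$

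The tuple $\Delta$ is diagonal. Its log-moduli differ from $s_i$ by at most $2dNB$ from Lemma 4, plus $rdNB$ for the first blocks of the intervals. The total is at most $B'$. Hence

$$gh^{-1}=U\,\mathrm{diag}(e^{s})\,\Delta^{-1}P_Q\in K'.$$

This tuple has the determinant of the last $L-J\ge N'$ layers, so those layers realize it. The whole stack realizes $g$.

(3) Apply Lemma 3 to the tuples $Su\in\widehat G$, where $S$ consists of diagonal sign matrices and $u$ is an upper or lower unitriangular tuple with entries of modulus at most one. Call the resulting bound $N''$.

Any window of at least $N''$ layers realizes all such $Su$, for one suitable $S$. Conjugating all its weights by $\mathrm{diag}(1,t,\dots,t^{d-1})$, with $t>0$ large or small, removes the bound on the entries of $u$.

By Gaussian elimination, every element of $G$ is a product of $q(d)$ alternately upper and lower unitriangular tuples, for some $q(d)$ depending only on $d$. Diagonal signs normalize both unitriangular groups. So $q(d)$ windows realize every tuple with the required determinant, and it suffices that $C\ge q(d)N''$. $\square$

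**Proof of Theorem 2.** Choose $\mathbf w_i\in\mathbb F_i^n\setminus\{0\}$ with $\mathbf w_i^\top\mathbf A=a_i\mathbf w_i^\top$. Put $\mathbf x_i=\mathbf X_0^\top\mathbf w_i$ and $\mathbf y_i=\mathbf Y^\top\mathbf w_i$, both nonzero. Equation (1) gives $\mathbf X_L^\top\mathbf w_i=\Pi_i\mathbf x_i$. The $\mathbf w_i$ and their conjugates span $\mathbb C^n$, so it is enough to arrange $\Pi_i\mathbf x_i=\rho^L\mathbf y_i$.

Let $\Sigma_i$ be diagonal with entries $(\gamma_i^{1-\theta}|1+a_i\lambda_j|^\theta)^L$. For fixed $\theta<1$ close to one and all large $L$, the number $\rho^L\|\mathbf y_i\|/\|\mathbf x_i\|$ lies between the extreme entries of $\Sigma_i$. So there is a unitary $W_i$ over $\mathbb F_i$ with $\|\Sigma_iW_i\mathbf x_i\|=\rho^L\|\mathbf y_i\|$.

Choose a unitary $U_i$ over $\mathbb F_i$ sending $\Sigma_iW_i\mathbf x_i$ to $\rho^L\mathbf y_i$. Adjust it on the orthogonal complement of this vector so that $\mathbf F_i=U_i\Sigma_iW_i$ has determinant $\delta_i$.

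The moduli $|1+a_i\lambda_j|$ are not all equal. Hence for $1\le k<d$,

$$b_{i,k}-\omega_k(\mathbf F_i)=(1-\theta)(b_{i,k}-kL\log\gamma_i)$$

is a positive constant times $L$. Theorem 1(2) applies for large $L$. $\square$

**Proof of Theorem 3.** The line spanned by $\mathbf 1$ has a complement invariant under every $\mathbf A_\ell$. In the fixed case take the sum of the other eigenspaces, and in the causal case the vectors with first entry zero. Thus $\mathbf T_L=\Pi_1\oplus\mathbf T_L'$. The map HFC vanishes on the first summand and is injective on the second.

For a fixed nondegenerate Gaussian $\mathbf x$, the variable $\|\mathbf M\mathbf x\|/\|\mathbf M\|$ and its reciprocal are bounded in probability, uniformly over $\mathbf M\ne0$. So a stack is low-pass exactly when $\|\mathbf T_L'\|/\|\Pi_1\|\to0$.

Up to constants independent of $L$,

$$\gamma_1^L\lesssim\|\Pi_1\|\lesssim m_1^L,\qquad\max_{i\ge2}\gamma_i^L\lesssim\|\mathbf T_L'\|\lesssim L^n\max_{i\ge2}m_i^L.$$

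The lower bounds follow from determinants. The last bound follows by expanding the block triangular product, since each nonzero term has fewer than $n$ off-diagonal factors. This proves the first claim of (1) and necessity in (2).

For (3), let $\mathcal I$ be the chosen set. Pick $\rho$ with $\max_j\gamma_j<\rho<\min_{i\in\mathcal I}m_i$, and let $L$ be a large multiple of $p$. Define diagonal targets as follows.

- For $i\in\mathcal I$, the first entry of $\mathbf F_i$ is $\rho^L$ and the others have modulus $(\gamma_i^d/\rho)^{L/(d-1)}$.
- For $i\notin\mathcal I$, all entries have modulus $\gamma_i^L$.

In both cases choose the phase of the last entry so that $\det\mathbf F_i=\delta_i$.

To check (2), let $\bar z_i$ be the average of $z_{\ell,i}$ over a period. It has sum zero and largest entry $\log(m_i/\gamma_i)>0$. Averaging its other entries gives

$$\log(m_i/\gamma_i)\,e\prec\bar z_i,\qquad e=\Big(1,-\tfrac1{d-1},\dots,-\tfrac1{d-1}\Big).$$

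The normalized log singular values of $\mathbf F_i$ are $L\log(\rho/\gamma_i)\,e$ for $i\in\mathcal I$, and $0$ otherwise. So $b_{i,k}-\omega_k(\mathbf F_i)$ grows linearly in $L$, and Theorem 1(2) applies. Repeating the resulting stack proves (3).

This periodic stack is low-pass if $\mathcal I=\{1\}$, and is not low-pass if $1\notin\mathcal I$. Taking $\mathcal I=\{1\}$ gives sufficiency in (2). For the second claim of (1), take $\mathcal I=\{i\}$, where $i$ maximizes $m_i$ over $i\ge2$. Both choices are eligible because $\gamma_j<m_j$ for every $j$. $\square$

**Proof of Corollary 1.** (1) Suppose $\mathrm{Re}\,a_i\le0$ for some $i$. Then $|1+a_i\lambda|\ge1$ for all $\lambda<0$, so $\|\Pi_i\|\ge1\ge\|\Pi_1\|$. By the norm criterion in the previous proof, the stack is not low-pass.

Otherwise choose $\beta\in(0,1)$ with $|1-a_it|<1$ for all $i$ and all $0<t\le\beta$. Take $\Lambda=\mathrm{diag}(-\alpha,-\beta/2,-\beta,\dots,-\beta)$. As $\alpha\downarrow0$, we have $m_1\to1$, while each $\gamma_i$ tends to a limit below one. Apply Theorem 3(2).

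(2) Take $\Lambda=\mathrm{diag}(t,\frac12,\frac14,\dots,\frac14)$ with $t$ large. Then $m_2\ge|a_2|t-1$ and $\gamma_1=O(t^{1/d})$. Apply Theorem 3(1).

(3) In Theorem 1(3), give the chosen frequency a target whose spectral radius exceeds those of all the other targets, and repeat the stack. $\square$

**Proof of Theorem 4.** At $\mathbf X=0$, causal softmax attention is the matrix $\bar{\mathbf A}$ whose row $j$ is uniform on $\{1,\dots,j\}$. Its eigenvalues are $1,\frac12,\dots,\frac1n$. The identity

$$\frac1j\sum_{t\le j}\binom{t-1}{i-1}=\frac1i\binom{j-1}{i-1}$$

shows that $\bar{\mathbf A}\mathbf v_i=\mathbf v_i/i$.

For this attention $\max_j\gamma_j=\gamma_n$, and (3) says that $m_i>\gamma_n$. Use the stack built in Theorem 3 for $\mathcal I=\{i\}$. Its linear period map $\mathbf T$ has a simple eigenvalue $\mu\in(0,1)$, with an eigenvector $\mathbf E=\mathbf v_i\mathbf y^\top$. All other eigenvalues have smaller modulus.

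Write features as $s\mathbf E+\mathbf Y$, with $\mathbf Y$ in the complementary invariant hyperplane. Choose a norm with $\|\mathbf T\mathbf Y\|\le\nu\|\mathbf Y\|$ on this hyperplane, where $\nu<\mu$.

Bounded query and key weights give $\mathbf A_\ell=\bar{\mathbf A}+O(\|\mathbf X_{\ell-1}\|^2)$, uniformly in $\ell$. So each period of the nonlinear model maps small $\mathbf X$ to $\mathbf T\mathbf X+O(\|\mathbf X\|^3)$.

Put $q=\|\mathbf Y\|/|s|$. Fix $R\ge1$ at least as large as the initial value of $q$, which does not depend on $\varepsilon$. There is $c$ such that, while $q\le R$ and $|s|$ is small, one period gives

$$|s'/s-\mu|\le cs^2,\qquad q'\le\frac{\nu q+cs^2}{\mu-cs^2}.$$

Choose $s_0>0$ small enough for these bounds to apply, with $\mu+cs_0^2<1$ and $\nu+2cs_0^2<\mu$. The region $\{0<|s|\le s_0,\ q\le R\}$ is then invariant, and it contains $\varepsilon\mathbf X$ for small $\varepsilon$. In this region $s\to0$ geometrically, and the second inequality gives $q\to0$.

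This proves the claim at the ends of periods. It extends to the layers in between, because the finitely many linearized layers are invertible and preserve $\{\mathbf v_i\mathbf y^\top:\mathbf y\in\mathbb R^d\}$, while the nonlinear errors are cubic. $\square$
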